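# Simultaneous critical values for $t$-tests under arbitrary dependence, up to the optimal dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies $m$ simultaneous $t$-tests, each based on $n$ replicates, when the errors may be skewed and arbitrarily dependent across tests. We construct resampling critical values that control, in finite samples, the $k$-familywise error rate for any $k\le m$ and the tail probability of the false discovery proportion. Suppose that the standardized errors have a bounded moment of order $q>2$. Up to a vanishing relative change in $k$, our critical values are then asymptotically as small as those for normal data with known covariance, provided that $\log m=o(n^{(q-2)/(2q-2)})$. The exponent is $1/3$ under four moments and $1/2$ for bounded errors. The condition is also necessary: without it, no procedure that controls the familywise error rate attains the normal-theory power. For bounded errors we further show that a wild bootstrap has asymptotically exact level when $\log m=o(n^{1/4})$, with no condition on the covariance matrix. The main tool is a Lindeberg argument in which the remainder is absorbed by a slight inflation of the variance.

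## 1. Introduction

In genomics and imaging, thousands of means are tested on the same small set of subjects. Write $R$ for the number of rejections and $V$ for the number of false rejections. Two common requirements are

$$
k\text{-FWER}=P(V\ge k)\le\gamma,\qquad \text{FDTP}=P(V>\alpha R)\le\gamma . \tag{1.1}
$$

The case $k=1$ is control of the familywise error rate (FWER).

Cao and Kosorok [6] pointed out that exact $p$-values are rarely available in such studies, and derived critical values for the $t$-statistics directly. They assume four moments, independence of the tests given a hidden two-state process and, for the $k$-FWER, $\log m=o(n^{1/3})$. Fan, Hall and Yao [15] and Liu and Shao [18] studied how large $m$ may be when individual $p$-values are approximated.

Measurements on the same subject are usually dependent, and this changes the critical value. For the FWER it can lie anywhere between a constant and about $\sqrt{2\log m}$. Resampling is the standard way to adapt to the dependence [23, 25]. Arlot, Blanchard and Roquain [1] obtained finite-sample guarantees for normal or symmetric errors. Without symmetry, finite-sample validity and asymptotic efficiency have been combined for a single bounded mean [20, 22].

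For asymmetric errors in high dimensions, the theory stems from Chernozhukov, Chetverikov and Kato [8]. With an unrestricted covariance matrix, the widest range of bootstrap consistency known to us is $\log m=o(n^{1/5})$ [10, 14]. It becomes $\log m=o(n^{(q-2)/(5q-2)})$ for winsorized means under $q$ moments [17]. Wider ranges have required more structure. The exponent $1/3$ is reached, up to logarithms, for a nondegenerate covariance matrix [11]. Das [12] reaches $1/2$ under eigenvalue bounds, a Cramér condition and vanishing joint third moments.

The closest work to ours is that of Deng [13], who proposed inflating the bootstrap quantile by a small percentage. His condition allows $\log m=o(n)$ when the critical value has order $\sqrt{\log m}$, but amounts to $\log m=o(n^{1/3})$ when it is bounded.

This leaves a basic question. How many tests can be run, with unknown marginal laws and unknown dependence, at no first-order cost relative to normal data with known covariance?

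To see what limits $m$, suppose that all genes share one noise term. Suppose that each gene also has rare downward jumps of unit size, whose expected number in $n$ arrays is a small multiple of $\log m$. The jumps hardly affect the covariance matrix. However, some genes escape them by chance, and their $t$-statistics rise by an amount of order $\log m/\sqrt n$. We show that this example determines the answer.

The contributions are as follows. (1) We give critical values satisfying (1.1) for all $m$ and $n$ and under any dependence, with an oracle inequality that is uniform in $k$. (2) We prove that normal-theory power is attainable under FWER control if and only if $\log m=o(n^{(q-2)/(2q-2)})$. For $q=4$, the growth condition in [6] is thus the exact limit once independence is dropped. (3) We extend the range in which the level is asymptotically exact from $n^{1/5}$ to $n^{1/4}$, and from $n^{(q-2)/(5q-2)}$ to $n^{(q-2)/(4q-2)}$ under $q$ moments.

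Several ingredients are borrowed. Lindeberg's method with a smoothed maximum appears in [7, 14], and a related comparison of expected Gaussian and Bernoulli maxima is due to Talagrand [24]. Bounding higher derivatives by the second is a form of self-concordance [2]. Counting by random subsets is familiar from computer science [16]. The new step is a smoothing of all order statistics at once whose higher derivatives are controlled by the convex part of its Hessian.

Section 2 treats the one-sample test and Section 3 the two-sample test. Section 4 contains a discussion, and the proofs are in the Appendix.

## 2. One-sample $t$-test

We first compare the true, resampled and normal laws for bounded errors. We then derive the critical values, pass to finite moments and show that the resulting range of $m$ is optimal.

### 2.1. Basic framework

The model is

$$
X_{ij}=\mu_i+\epsilon_{ij},\qquad 1\le i\le m,\quad 1\le j\le n, \tag{2.1}
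$$

with $m,n\ge2$. The columns $(\epsilon_{ij})_{i\le m}$ are i.i.d., with mean zero and variances $\sigma_i^2>0$. The dependence within a column is unrestricted. The $i$th null hypothesis is $\mu_i=0$. Our results hold for every mean vector, and hence conditionally on any hidden process of hypotheses.

Let $\bar X_i$ and $S_i^2$ be the sample mean and the unbiased sample variance of row $i$. Put

$$
T_i=\sqrt n\,\bar X_i/S_i,\qquad T_i^0=\sqrt n(\bar X_i-\mu_i)/S_i ,
$$

where a ratio with zero denominator is read as zero. Let $R(y)=\#\{i:|T_i|>y\}$ and $V(y)=\#\{i:\mu_i=0,\ |T_i|>y\}$.

A *boundary* is a nonincreasing vector $t\in[0,\infty]^m$. Write $|x|_{(k)}$ for the $k$th largest absolute coordinate of $x$. We say that $x$ *crosses* $t$ if $|x|_{(k)}>t_k$ for some $k$. If $T^0$ does not cross $t$, then $V(t_k)\le k-1$ for every $k$. For $a,r\ge0$ and $0\le e<1$, define the enlarged boundary

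$$
t[a,r,e]_k=(1+a)\,t_{\lceil(1-e)k\rceil}+r .
$$

The index $k$ is unchanged when $k<1/e$.

Let $\xi_1,\dots,\xi_n$ be independent of the data and i.i.d. as $\xi=g/\sqrt2+2(N-1/8)$. Here $g$ is standard normal and $N$ is an independent Poisson variable with mean $1/8$, so that $E\xi=0$ and $E\xi^2=E\xi^3=1$. Matching the third moment is classical [19], and the normal component follows [14]. The resampled statistics are

$$
T_i^*=\frac1{\sqrt n\,S_i}\sum_{j=1}^n\xi_j(X_{ij}-\bar X_i).
$$

We write $P^*$ and $E^*$ for probability and expectation given the data. Let $G$ be a centered normal vector whose covariance is the correlation matrix of a column. Define

$$
p(t)=P(T^0\text{ crosses }t),\qquad \hat p(t)=P^*(T^*\text{ crosses }t),\qquad p_G(t)=P(G\text{ crosses }t).
$$

Until Section 2.3 we assume that

$$
|\epsilon_{ij}|\le B\sigma_i\quad\text{for all }i,j. \tag{2.2}
$$

There are two tuning parameters, $0<\varepsilon<1/2$ and $0<\eta\le1$. Put

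$$
L=\log(2m/\varepsilon),\qquad d=BL/\sqrt n .
$$

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Assume (2.2) and $n\ge C_0B^2L$. For a nonrandom boundary $t$, let*

$$
t^+=t\big[C_0\eta^2,\ C_0(\eta/\varepsilon^2+d/\eta),\ \varepsilon\big],\qquad
t^\sharp=t\big[C_0\eta,\ C_0(\sqrt\eta/\varepsilon+d/\eta),\ \varepsilon\big].
$$

(i) *Each of the inequalities $p(t^+)\le\hat p(t)+\varepsilon$ and $\hat p(t^+)\le p(t)+\varepsilon$ holds with probability at least $1-\varepsilon$.*

(ii) *We have $p(t^\sharp)\le p_G(t)+\varepsilon$ and $p_G(t^\sharp)\le p(t)+\varepsilon$.*

### 2.2. Main results

Following [4, 21], a *template* is a family of boundaries $t(u)$, $u\ge0$. We require each coordinate to be either identically infinite, or continuous, nondecreasing and unbounded in $u$. An example is the Simes template $t_k(u)=\bar\Phi^{-1}(e^{-u}k/(2m))$, where $\bar\Phi$ is the standard normal tail function.

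For $0<\gamma<1$ and $\varepsilon\le\gamma/8$, define

$$
\hat u=\inf\{u\ge0:\hat p(t(u))\le\gamma-2\varepsilon\},\qquad \hat t=t(\hat u)^+ . \tag{2.3}
$$

If $n<C_0B^2L$, we reject nothing. Put

$$
\Delta=\varepsilon+\sqrt\eta/\varepsilon^2+d/\eta .
$$

In this subsection $C$ depends only on $\gamma$.

**Theorem 2.2.** *Assume the conditions of Theorem 2.1.*

(i) *The probability that $T^0$ crosses $\hat t$ is at most $\gamma$. Hence*

$$
P\big(V(\hat t_k)\le k-1\text{ for all }k\big)\ge1-\gamma .
$$

(ii) *Let $\hat k$ be the largest $k$ with $k-1\le\alpha R(\hat t_k)$. Rejecting when $|T_i|>\hat t_{\hat k}$ gives $\mathrm{FDTP}\le\gamma$.*

(iii) *If $p_G(t^\circ)\le\gamma$ and $t(u)\ge t^\circ[C\eta,C\Delta,2\varepsilon]$, then $P(\hat u\le u)\ge1-\varepsilon$.*

**Remark 2.1.** Let $t^G$ be the smallest member of a template with $p_G(t^G)\le\gamma$. This is the boundary one would use for normal data with known covariance. Apply (2.3) to the enlarged template $t(u)[C\eta,C\Delta,2\varepsilon]$. By (iii), $\hat t\le t^G[C'\eta,C'\Delta,3\varepsilon]$ with probability at least $1-\varepsilon$.

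For the $k$-FWER, put $k_1=\lceil(1-\varepsilon)k\rceil$. Take $t_j(u)=\infty$ for $j<k_1$ and $t_j(u)=u$ otherwise. Then $\hat u$ is the upper $(\gamma-2\varepsilon)$-quantile of $|T^*|_{(k_1)}$ under $P^*$, and the critical value is

$$
\hat t_k=(1+C_0\eta^2)\hat u+C_0(\eta/\varepsilon^2+d/\eta). \tag{2.4}
$$

Its benchmark is $z_k$, the upper $\gamma$-quantile of $|G|_{(k)}$. In limit statements $n\to\infty$, and $m$, $B$ and the error law may all vary with $n$. Let

$$
\delta=B\log m/\sqrt n .
$$

**Theorem 2.3.** *Assume (2.2).*

(i) *Let $1\le k\le m$ and $n\ge C_0B^2L$. The critical value (2.4) gives $k$-FWER $\le\gamma$, and with probability at least $1-\varepsilon$,*

$$
\hat t_k\le(1+C\eta)\,z_{\lceil(1-3\varepsilon)k\rceil}+C\Delta . \tag{2.5}
$$

*If $\delta\to0$, the choice $\eta=\delta^{1/2}$, $\varepsilon=\delta^{1/10}$ is admissible for large $n$ and gives $\Delta\to0$.*

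(ii) *If $k$ is fixed and $\delta\to0$, the upper $\gamma$-quantiles of $|T^0|_{(k)}$ and of $|T^*|_{(k)}$ under $P^*$ both equal $z_k+o_P(1+z_k)$.*

(iii) *If $k$ is fixed and $\delta\log m\to0$, then*

$$
\sup_y\big|P^*(|T^*|_{(k)}>y)-P(|T^0|_{(k)}>y)\big|\to0\quad\text{in probability}. \tag{2.6}
$$

*When all null hypotheses are true, the $k$-FWER of the plain bootstrap $\gamma$-quantile tends to $\gamma$. So does that of (2.4), with $\eta=\delta^{1/2}$ and $\varepsilon=(\delta\log m)^{1/10}$.*

**Remark 2.2.** For fixed $B$, the conditions in (ii) and (iii) are $\log m=o(n^{1/2})$ and $\log m=o(n^{1/4})$, respectively. The plain bootstrap quantile requires no knowledge of $B$ or $C_0$.

### 2.3. Errors with finitely many moments

Fix $q\in(2,\infty]$ and $\kappa>1$. Let $\mathcal P_q$ be the class of models (2.1) with $\|\epsilon_{ij}\|_q\le\kappa\sigma_i$ for all $i$. Some restriction of this kind is needed for any finite-sample guarantee [3]. Put

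$$
\delta_q=\sqrt n\,(\log m/n)^{1-1/q}.
$$

The case $q=\infty$ is (2.2) with $B=\kappa$. For $q<\infty$, let $A=(n/\log m)^{1/q}$ and $p_0=\frac12(4\kappa^2)^{-q/(q-2)}$, and take $\varepsilon\le\gamma/16$. The procedure has three steps.

1. Set aside $2\lceil C_1L\rceil$ columns. In row $i$ of this pilot sample, let $a_i$ be a median. Let $s_i$ be the upper $p_0$-quantile of the absolute differences within disjoint pairs of observations.
2. Winsorize the remaining observations in row $i$ to the interval $a_i\pm(A+2)s_i$.
3. Apply Section 2.2 to the winsorized data, with $B=C_2A$ and level $\gamma-2\varepsilon$. Add $C_3d$ to each critical value.

If $n<C_4A^2L$, we reject nothing.

**Theorem 2.4.** *The constants $C_1,\dots,C_4$ can be chosen, depending only on $q$ and $\kappa$, so that the following hold over $\mathcal P_q$.*

(i) *The bounds on $V(\hat t_k)$, the FDTP and the $k$-FWER in Theorems 2.2 and 2.3 remain valid.*

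(ii) *If $n\ge C_4A^2L$, then $\delta\asymp\delta_q$, and Theorem 2.2(iii) and (2.5) hold with probability at least $1-2\varepsilon$. Here $G$ has the correlation matrix of the original data, and $C$ may also depend on $q$ and $\kappa$.*

(iii) *Suppose that $k$ is fixed, all null hypotheses are true and $\log m=o(n^{(q-2)/(4q-2)})$. With the tuning of Theorem 2.3(iii), the $k$-FWER tends to $\gamma$.*

### 2.4. The optimal dimension

Let $\theta_i=\sqrt n\mu_i/\sigma_i$. With normal data and known covariance, the single-step FWER procedure rejects hypothesis $i$ with probability $P(|g+\theta_i|>z_1)$. Call a sequence of procedures *efficient* if, for every $c>0$,

$$
\liminf_{n\to\infty}\ \inf_{\mathcal P_q}\ \min_{i\le m}\Big\{P(\text{hypothesis }i\text{ is rejected})-P\big(|g+\theta_i|>(1+c)z_1\big)\Big\}\ge0 .
$$

A procedure may be randomized and may use the raw data in any way.

**Theorem 2.5.** *Consider the condition $\delta_q\to0$, that is,*

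$$
\log m=o\big(n^{(q-2)/(2q-2)}\big), \tag{2.7}
$$

*where the exponent is $1/2$ for $q=\infty$.*

(i) *If (2.7) holds, the procedure above with $k=1$ and the tuning of Theorem 2.3(i) has $\mathrm{FWER}\le\gamma$ over $\mathcal P_q$ and is efficient.*

(ii) *If (2.7) fails, no sequence of procedures with $\sup_{\mathcal P_q}\mathrm{FWER}\le\gamma+o(1)$ is efficient. If $\delta_q\to\infty$, every such sequence has power at most $\gamma+o(1)$ for some hypotheses whose normal-theory power tends to one.*

**Remark 2.3.** The restriction (2.7) is caused by strong dependence. By (2.5), $\hat t_1\le(1+o(1))z_1$ with probability tending to one whenever $\delta_q=o(z_1)$ and the tuning parameters decrease suitably slowly. If $z_1\asymp\sqrt{\log m}$, this only requires $\log m=o(n)$.

## 3. Two-sample $t$-test

### 3.1. Basic set-up

We observe two independent samples $X_{ij}^{(l)}$, $j\le n_l$, $l=1,2$. Each follows (2.1) and (2.2), with means $\mu_{li}$ and variances $\sigma_{li}^2$. The two error laws may differ, and $n_1/n_2$ is unrestricted. To test $\mu_{1i}=\mu_{2i}$, let $\hat D_i^2=S_{1i}^2/n_1+S_{2i}^2/n_2$ and

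$$
T_i=\frac{\bar X_i^{(1)}-\bar X_i^{(2)}}{\hat D_i},\qquad
T_i^*=\frac1{\hat D_i}\sum_{l=1}^2\frac{(-1)^{l-1}}{n_l}\sum_{j=1}^{n_l}\xi_{lj}\big(X^{(l)}_{ij}-\bar X^{(l)}_i\big),
$$

with independent multipliers $\xi_{lj}$. Define $T_i^0$ by subtracting $\mu_{1i}-\mu_{2i}$ in the numerator of $T_i$. Let $G$ have the correlation matrix of $\bar X^{(1)}-\bar X^{(2)}$.

### 3.2. Main results

**Theorem 3.1.** *Theorems 2.1–2.3 hold for these statistics with $n=\min(n_1,n_2)$.*

The two groups need not be exchangeable under the null hypotheses, as they must be for an exact permutation test.

## 4. Concluding remarks and discussion

In the range (2.7), skewness, heavy tails and unknown dependence have no first-order cost for simultaneous $t$-tests. Outside it, every procedure that controls the FWER loses power relative to normal theory.

Three limitations remain. First, $C_0$ can be traced through the proof, but we have not evaluated or optimized it. The finite-sample margin in (2.4) should be expected to be too large for small studies. Second, (2.7) is sharp for efficiency, but we do not know whether $n^{1/4}$ is sharp for exactness of the level. Third, Theorem 2.2(ii) bounds the false discovery rate only by $\alpha+\gamma$, and we make no optimality claim for that criterion.

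## Appendix: Proofs of main results

We use Bernstein's, Hoeffding's and the Efron–Stein inequalities [5], together with two facts about normal vectors.

The Gaussian isoperimetric inequality [5] gives, for every boundary $t$ and $h\ge0$,

$$
p_G(t+h)\le\bar\Phi\big(\bar\Phi^{-1}(p_G(t))+h\big). \tag{A.1}
$$

It applies because each $G_i$ is a linear function of norm one of a standard normal vector.

Nazarov's inequality [9] states that, for a normal vector $Z\in\mathbb R^N$ with arbitrary means and with variances at least $\sigma^2$,

$$
P\big(y<\max_iZ_i\le y+h\big)\le(h/\sigma)\big(2+\sqrt{2\log N}\big). \tag{A.2}
$$

### A.1. Preliminary lemmas

In this subsection $C$ is absolute, except that in Lemma A.1 it may depend on $K$. Fix $\beta,\tau>0$ with $\beta\tau\ge1$. Let $\psi(z)=1/(1+e^{-z})$. Then $|\psi''|\le\psi'\le1$ and $|\psi'''|,|\psi''''|\le C\psi'$.

For functions on $\mathbb R^m$, primes denote derivatives in a direction $x$ with $\|x\|_\infty\le1$. A smooth function $Q$ belongs to $\mathcal C(K)$ if there is a smooth map $s\mapsto w(s)$ into the probability vectors with the following property. For all $s$ and $x$, with $v=\sum_iw_ix_i^2$, there is a number $M$ such that

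$$
\begin{gathered}
|w_i'|\le K\beta w_i,\qquad (Q')^2\le v,\qquad v/\tau\le M\le K\beta v,\\
|Q''-M|\le Kv/\tau,\qquad |Q^{(l)}|\le K\beta^{l-2}M\quad(l=2,3,4).
\end{gathered} \tag{A.3}
$$

The functions $\pm s_i$ belong to $\mathcal C(1)$, with $w$ the $i$th unit vector and $M=v/\tau$. Adding a constant preserves the class.

**Lemma A.1.** *Let $u_\omega$ be finitely many functions in $\mathcal C(K)$, and let $a_\omega>0$. Let $(\phi,\rho)$ be either $(\exp,\beta)$ or $(\psi,1/\tau)$. Suppose that $Q$ solves*

$$
\sum_\omega a_\omega\,\phi\big(\rho(u_\omega-Q)\big)=\text{constant}. \tag{A.4}
$$

*Then $Q\in\mathcal C(K')$, where $K'$ depends only on $K$.*

*Proof.* The implicit function theorem shows that $Q$ is smooth. Put $z_\omega=u_\omega-Q$, and let $\langle\cdot\rangle$ denote averaging over $\omega$ with weights proportional to $a_\omega\phi'(\rho z_\omega)$. Define

$$
w=\langle w_\omega\rangle,\qquad M=\langle M_\omega\rangle+\rho\langle(z')^2\rangle .
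$$

Differentiating (A.4) gives $Q'=\langle u'\rangle$. Hence $(Q')^2+\langle(z')^2\rangle=\langle(u')^2\rangle\le v$ and $|z'|\le2$. It follows that $v/\tau\le M\le(K+1)\beta v$. The averaging weights have logarithmic derivatives of size at most $4\beta$, so $|w_i'|\le(K+4)\beta w_i$.

Differentiating (A.4) $l$ times gives

$$
Q^{(l)}=\langle u^{(l)}\rangle+\sum\rho^{J-1}\Big\langle\frac{\phi^{(J)}(\rho z)}{\phi'(\rho z)}\,z^{(l_1)}\cdots z^{(l_J)}\Big\rangle . \tag{A.5}
$$

The sum is over partitions of an $l$-element set into $J\ge2$ blocks, of sizes $l_1,\dots,l_J$. For $l=2$ this yields

$$
Q''-M=\langle u''-M_\omega\rangle+\rho\big\langle(\phi''/\phi'-1)(z')^2\big\rangle .
$$

The last term vanishes for $\phi=\exp$ and has size at most $2v/\tau$ for $\phi=\psi$. Thus $|Q''-M|\le(K+2)v/\tau$.

The last bound in (A.3) follows by induction on $l$. Suppose that it holds for orders $2,\dots,l-1$. Since $M$ and $M_\omega$ are at most $C\beta$, we have $|z^{(j)}|\le C\beta^{j-1}$ for $1\le j<l$. Also $\langle|z^{(j)}|\rangle\le C\beta^{j-2}M$ for $2\le j<l$.

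If a term of (A.5) has a block of size at least two, use the second bound for that block and the first bound for the others. Since $\rho\le\beta$, the term is at most $C\beta^{l-2}M$. The term with only singleton blocks is at most $C\rho^{l-1}\langle(z')^2\rangle\le C\beta^{l-2}M$. Finally, $|\langle u^{(l)}\rangle|\le K\beta^{l-2}M$. ∎

The next lemma smooths the crossing event. Write $D^lf(s)[y]$ for the $l$th derivative of $f$ at $s$ in the direction $y$.

**Lemma A.2.** *Let $t$ be a boundary. Put $\ell=\log(8/\varepsilon)$ and $r_0=4\tau\ell+2\log(2m)/\beta$. There is a smooth $f:\mathbb R^m\to[0,1]$ such that*

$$
1\{s\text{ crosses }t[0,r_0,\varepsilon]\}-\varepsilon/8\ \le\ f(s)\ \le\ 1\{s\text{ crosses }t\}+\varepsilon/8 . \tag{A.6}
$$

*Moreover, for each $s$ there are a probability vector $w(s)$ and a nonnegative quadratic form $H_s$ such that, with $v_s(y)=\sum_iw_i(s)y_i^2$,*

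$$
D^2f(s)[y]\ge H_s(y)-Cv_s(y)/\tau^2,\qquad H_s(y)\le C\beta v_s(y)/\tau . \tag{A.7}
$$

*If $\|y\|_\infty\le b$ and $\zeta\in\mathbb R$, then*

$$
|D^lf(s+\zeta y)[y]|\le C(\beta b)^{l-2}e^{C\beta b|\zeta|}H_s(y),\qquad l=2,3,4. \tag{A.8}
$$

*Proof. Step 1: one order statistic.* For nonempty $I\subset\{1,\dots,m\}$, let

$$
F_I(s)=\beta^{-1}\log\sum_{i\in I}(e^{\beta s_i}+e^{-\beta s_i}).
$$

Then $0\le F_I(s)-\max_{i\in I}|s_i|\le\log(2m)/\beta$.

Fix $k$ and write $k'=\lceil(1-\varepsilon)k\rceil$. Draw $I$ by omitting each index independently with probability $2^{-1/\{(1-\varepsilon/2)k\}}$. A given set of $k$ indices meets $I$ with probability at least $1-2^{-1-\varepsilon/2}\ge1/2+\varepsilon/8$. A given set of $k'-1$ indices meets $I$ with probability at most $1-2^{-1+\varepsilon/2}\le1/2-\varepsilon/8$.

In particular $P(I\ne\emptyset)>1/2$, so a unique $Q_k(s)$ solves

$$
E_I\big[\psi\big((F_I-Q_k)/\tau\big);\ I\ne\emptyset\big]=1/2 .
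$$

Replace $Q_k$ on the left by $|s|_{(k)}-\tau\ell$. By considering the $k$ largest absolute coordinates, the result is at least $(1/2+\varepsilon/8)(1-\varepsilon/8)\ge1/2$. Now replace $Q_k$ by $|s|_{(k')}+\log(2m)/\beta+\tau\ell$. By considering the $k'-1$ largest, the result is at most $(1/2-\varepsilon/8)+\varepsilon/8$. Therefore

$$
|s|_{(k)}-\tau\ell\le Q_k(s)\le|s|_{(k')}+\log(2m)/\beta+\tau\ell . \tag{A.9}
$$

*Step 2: the whole boundary.* If $t_{k'}=\infty$ for every $k$, take $f=0$ and $H_s=0$. Otherwise put

$$
Q=\beta^{-1}\log\sum_{k:\,t_{k'}<\infty}e^{\beta(Q_k-t_{k'})}-2\tau\ell-2\log(2m)/\beta,\qquad f=\psi(Q/\tau).
$$

By (A.9), $Q\le-\tau\ell$ when $s$ does not cross $t$, and $Q\ge\tau\ell$ when $s$ crosses $t[0,r_0,\varepsilon]$. This proves (A.6).

*Step 3: derivatives.* Three applications of Lemma A.1 give $Q\in\mathcal C(K)$ with $K$ absolute. Put $\chi=\psi'(Q/\tau)/\tau$, so that $\chi\le1/\tau$. Expand $f^{(l)}$ by the chain rule and bound the terms as in (A.5). For the term with singleton blocks use $(Q')^2/\tau\le v/\tau\le M$. This gives

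$$
|f''-\chi M|\le(K+1)\chi v/\tau,\qquad |f^{(l)}|\le C\beta^{l-2}\chi M\quad(l=2,3,4).
$$

Define $H=f''+(K+1)\chi v/\tau$, which is a quadratic form in $x$. Then $\chi M\le H\le C\chi M$, and (A.7) follows. Since $|(\chi v)'|\le(K+1)\beta\chi v$, we also have $|H'|\le C\beta H$. Integrating this inequality along the line and rescaling the direction gives (A.8). ∎

**Lemma A.3.** *There are absolute constants $C_*,\eta_0>0$ with the following property. Let $f$ be as in Lemma A.2. Let $Y$ be a centered random vector with $\|Y\|_\infty\le b$ and $\max_iEY_i^2\le v$, and suppose that $\eta=\beta b\le\eta_0$.*

(a) *Let $\xi$ be independent of $Y$, and let $(U,U')$ be either $(Y,\xi Y)$ or $(\xi Y,Y)$. With $\lambda=1+C_*\eta^2$,*

$$
Ef(s+U)\le Ef(s+\lambda U')+C\eta^2v/\tau^2 .
$$

(b) *Let $Y'$ be centered, with $\|Y'\|_\infty\le b$ and the same covariance as $Y$. With $\lambda=1+C_*\eta$,*

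$$
Ef(s+Y)\le Ef(s+\lambda Y')+C\eta v/\tau^2 .
$$

*Proof.* Let $\bar H=EH_s(Y)$ and $d_l=ED^lf(s)[Y]$. By Lemma A.2, $d_2\ge\bar H-Cv/\tau^2$ and $|d_3|\le C\eta\bar H$.

The multiplier $\xi$ has all exponential moments. Hence, for $1\le\lambda\le2$, $\eta\le1$ and either $U=Y$ or $U=\xi Y$, Taylor's theorem and (A.8) give

$$
Ef(s+\lambda U)=f(s)+\lambda^2d_2/2+\lambda^3d_3/6+O(\eta^2\bar H).
$$

It follows that

$$
Ef(s+\lambda U')-Ef(s+U)\ge\{(\lambda-1)(1-C\eta)-C\eta^2\}\bar H-C(\lambda-1)v/\tau^2 .
$$

Choose $C_*$ large and then $\eta_0$ small. The expression in braces is then nonnegative, and (a) follows because $\bar H\ge0$.

For (b), expand to second order, with remainder $O(\eta\bar H)$. Both $d_2$ and $\bar H$ depend only on the covariance, so the same argument applies. ∎

**Lemma A.4.** *Let $Y_j$ be finitely many independent centered vectors with $\|Y_j\|_\infty\le b$. Put $v_j=\max_iEY_{ij}^2$ and suppose that $\sum_jv_j\le2$. Let $W=\sum_jY_j$ and $W^*=\sum_j\xi_jY_j$, and let $G$ be centered normal with the covariance of $W$. Then the conclusions of Theorem 2.1 hold with $(W,W^*)$ in place of $(T^0,T^*)$ and with $d=bL$.*

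*Proof.* After enlarging $C_0$, we may assume that $\eta$ is below a small absolute constant. Put $\beta=\eta/b$.

(i) Take $\lambda=1+C_*\eta^2$ and $\tau=C'\eta\varepsilon^{-3/2}+1/\beta$, with $C'$ large. Then $r_0\le C(\eta/\varepsilon^2+d/\eta)$. Let $f$ be given by Lemma A.2 for the boundary $\lambda t$. Replacing the summands one at a time and using Lemma A.3(a), we obtain

$$
Ef(W)\le Ef(\lambda W^*)+\varepsilon/4,\qquad Ef(W^*)\le Ef(\lambda W)+\varepsilon/4 . \tag{A.10}
$$

For $\lambda'\in\{1,\lambda\}$, let $\Gamma=E^*f(\lambda'W^*)$. Let $\Gamma_j$ be the same quantity with $Y_j$ replaced by zero. Since $E\xi_j=0$, (A.7) and (A.8) give

$$
|\Gamma-\Gamma_j|\le C(\beta/\tau)\sum_i\bar w_iY_{ij}^2 ,
$$

where the probability vector $\bar w$ does not depend on $Y_j$. The sum is at most $b^2$ and has expectation at most $v_j$. By the Efron–Stein inequality,

$$
\operatorname{var}\Gamma\le\sum_jE(\Gamma-\Gamma_j)^2\le C\eta^2/\tau^2\le\varepsilon^3/16 .
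$$

Thus $|\Gamma-E\Gamma|\le\varepsilon/4$ with probability at least $1-\varepsilon$. On this event with $\lambda'=\lambda$, (A.6) and (A.10) give

$$
p(t^+)\le Ef(W)+\varepsilon/8\le E^*f(\lambda W^*)+5\varepsilon/8\le\hat p(t)+\varepsilon .
$$

On the event with $\lambda'=1$, they give

$$
\hat p(t^+)\le E^*f(W^*)+\varepsilon/8\le Ef(\lambda W)+5\varepsilon/8\le p(t)+\varepsilon .
$$

(ii) Let $W_l$ be $2^{-l/2}$ times the sum of $2^l$ independent copies of $W$. Put

$$
\Lambda_l=\prod_{0\le j<l}(1+4C_*\eta2^{-j/2}),\qquad \Lambda=\lim_l\Lambda_l\le1+C\eta\le2 .
$$

Take $\tau=C'\sqrt{\eta/\varepsilon}+1/\beta$, and construct $f$ for the boundary $\Lambda t$.

We pass from $W_l$ to $W_{l+1}$ by replacing each summand $2^{-l/2}Y$ with $2^{-(l+1)/2}(Y+Y')$, where $Y'$ is an independent copy. The two have the same covariance. After multiplication by any factor in $[1,2]$, both are bounded by $4b2^{-l/2}$. Lemma A.3(b) therefore gives

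$$
\begin{aligned}
Ef(\Lambda_lW_l)&\le Ef(\Lambda_{l+1}W_{l+1})+C\eta2^{-l/2}/\tau^2,\\
Ef\big((\Lambda/\Lambda_{l+1})W_{l+1}\big)&\le Ef\big((\Lambda/\Lambda_l)W_l\big)+C\eta2^{-l/2}/\tau^2 .
\end{aligned}
$$

Sum over $l$ and apply the central limit theorem in $\mathbb R^m$. This yields $Ef(W)\le Ef(\Lambda G)+\varepsilon/4$ and $Ef(G)\le Ef(\Lambda W)+\varepsilon/4$. Now use (A.6) and $r_0\le C(\sqrt\eta/\varepsilon+d/\eta)$. ∎

### A.2. Proof of Theorem 2.1

Let $Y_{ij}=\epsilon_{ij}/(\sigma_i\sqrt n)$, so that $b=B/\sqrt n$ and $\sum_jv_j=1$. With $\bar\xi=n^{-1}\sum_j\xi_j$,

$$
T_i^0=(\sigma_i/S_i)W_i,\qquad T_i^*=(\sigma_i/S_i)(W_i^*-\bar\xi W_i).
$$

Since $n\ge C_0B^2L$, Bernstein's inequality and a union bound show that, with probability at least $1-\varepsilon^2/9$,

$$
\|W\|_\infty+\|W^*\|_\infty+\sqrt n|\bar\xi|\le C\sqrt L,\qquad
\max_i|S_i/\sigma_i-1|\le CB\sqrt{L/n}\le1/2 . \tag{A.11}
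$$

For the second bound we used $\operatorname{var}(\epsilon_{ij}^2/\sigma_i^2)\le B^2$. On this event,

$$
\|T^0-W\|_\infty+\|T^*-W^*\|_\infty\le Cd .
$$

By Markov's inequality, with probability at least $1-\varepsilon/3$ the conditional probability of failure given the data is at most $\varepsilon/3$.

Order statistics are 1-Lipschitz in the supremum norm. Apply Lemma A.4 with $\varepsilon/3$ to the boundary $t+Cd$, and increase $C_0$ to absorb the shifts. ∎

### A.3. Proof of Theorem 2.2

Let $u_0=\inf\{u\ge0:p(t(u)^+)\le\gamma-\varepsilon\}$. Crossing is defined by strict inequalities, so $p(t(u_0)^+)\le\gamma-\varepsilon$.

If $u<u_0$, Theorem 2.1(i) gives $\hat p(t(u))>\gamma-2\varepsilon$, and hence $\hat u\ge u$, with probability at least $1-\varepsilon$. Letting $u\uparrow u_0$ gives $P(\hat u\ge u_0)\ge1-\varepsilon$. This proves (i).

When $T^0$ does not cross $\hat t$, we have $V(\hat t_{\hat k})\le\hat k-1\le\alpha R(\hat t_{\hat k})$. This proves (ii).

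For (iii), (A.1) shows that $t^1=t^\circ+C\varepsilon$ satisfies $p_G(t^1)\le\gamma-4\varepsilon$. Put $t^2=((t^1)^\sharp)^+$. By both parts of Theorem 2.1, $\hat p(t^2)\le\gamma-2\varepsilon$ with probability at least $1-\varepsilon$. Since $t^2\le t^\circ[C\eta,C\Delta,2\varepsilon]\le t(u)$, we obtain $\hat u\le u$. ∎

### A.4. Proof of Theorem 2.3

(i) Validity follows from Theorem 2.2(i). Let $k_3=\lceil(1-3\varepsilon)k\rceil$, and take $t_j^\circ=\infty$ for $j<k_3$ and $t_j^\circ=z_{k_3}$ otherwise. Since $\lceil(1-2\varepsilon)k_1\rceil\ge k_3$, Theorem 2.2(iii) applies with $u=(1+C\eta)z_{k_3}+C\Delta$. This gives (2.5). The statement on tuning follows from $d\le C\delta\log(1/\varepsilon)$ and $B^2L/n=d^2/L$.

In the remaining parts $k$ is fixed, so enlargement leaves $k$ unchanged for large $n$. Write $F$, $\hat F$ and $F_G$ for the tail functions of $|T^0|_{(k)}$, of $|T^*|_{(k)}$ under $P^*$, and of $|G|_{(k)}$.

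(ii) Fix $c>0$. By (A.1), there is $c'>0$, depending only on $c$ and $\gamma$, such that

$$
F_G\big(z_k+c(1+z_k)\big)\le\gamma-c',\qquad F_G\big(z_k-c(1+z_k)\big)\ge\gamma+c' .
$$

With the tuning in (i), Theorem 2.1 transfers these inequalities to $F$ and, with probability tending to one, to $\hat F$. The arguments change by $o(1+z_k)$ and the probabilities by $o(1)$. Both quantiles therefore lie within $2c(1+z_k)$ of $z_k$ with probability tending to one.

(iii) We first bound the increments of $\hat F$. Suppose that all $S_i>0$, which holds on (A.11). Given the data and the Poisson parts of the multipliers, $T^*$ is normal with variances $(n-1)/(2n)\ge1/4$.

Draw a set $I$ by including each index independently with probability $1/k$. With probability at least $1/(ek)$, it contains the $k$th ranked index and none of the preceding ones. Applying (A.2) to $(\pm T_i^*)_{i\in I}$ gives

$$
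\hat F(y)-\hat F(y+h)\le Ckh\sqrt{\log m}\qquad\text{for all }y\text{ and }h>0. \tag{A.12}
$$

Take $\eta=\delta^{1/2}$, $\varepsilon=(\delta\log m)^{1/10}$ and $h=\varepsilon^2/\sqrt{\log m}$. For $0\le y\le C\sqrt L$, the enlargement in Theorem 2.1(i) increases $y$ by at most

$$
C\big(\delta\sqrt L+\sqrt\delta/\varepsilon^2\big)=O\big(\varepsilon^3/\sqrt{\log m}\big)=o(h).
$$

For each such $y$ and large $n$, with probability at least $1-2\varepsilon$,

$$
\hat F(y+h)-\varepsilon\le F(y)\le\hat F(y-h)+\varepsilon .
$$

Beyond $C\sqrt L$, both tails are $o_P(1)$ by (A.11). Together with (A.12), this shows that $\hat F(y)-F(y)\to0$ in probability along every nonrandom sequence $y$. It also shows that

$$
\sup_y\{F(y-h)-F(y+h)\}\to0 . \tag{A.13}
$$

In particular, the jumps of $F$ vanish. Comparing $\hat F$ and $F$ at finitely many quantiles of $F$ and using monotonicity proves (2.6).

Let $\hat y$ be either of the two critical values. By (A.12), $\hat F(\hat y)\to\gamma$ in probability, and hence $F(\hat y)\to\gamma$ in probability. For each small $c>0$, $\hat y$ therefore lies between the upper $(\gamma+c)$- and $(\gamma-c)$-quantiles of $|T^0|_{(k)}$ with probability tending to one. Thus $P(|T^0|_{(k)}>\hat y)\to\gamma$. ∎

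### A.5. Proof of Theorem 2.4

Here constants may depend on $q$ and $\kappa$. Chebyshev's inequality gives $P(|\epsilon_{ij}|>2\sigma_i)\le1/4$. For $U=|X_{i1}-X_{i2}|$, Hölder's inequality gives

$$
2\sigma_i^2=EU^2\le\sigma_i^2+4\kappa^2\sigma_i^2\,P(U\ge\sigma_i)^{1-2/q}.
$$

Hence $P(U\ge\sigma_i)\ge2p_0$. Also $P(U>2\sigma_i/\sqrt{p_0})\le p_0/2$. For large $C_1$, Hoeffding's inequality shows that, with probability at least $1-\varepsilon$,

$$
|a_i-\mu_i|\le2\sigma_i,\qquad \sigma_i\le s_i\le C\sigma_i\qquad\text{for all }i.
$$

Condition on a pilot sample with this property, and mark winsorized quantities with a tilde.

The condition $n\ge C_4A^2L$ implies $A^{q-2}\ge C_4$. For large $C_4$, the number $\tilde n$ of remaining columns is at least $n/2$. The winsorizing interval contains $\mu_i\pm A\sigma_i$ and has length at most $CA\sigma_i$. Therefore

$$
E|X_{ij}-\tilde X_{ij}|\le\kappa^qA^{1-q}\sigma_i,\qquad
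E(X_{ij}-\tilde X_{ij})^2\le\kappa^qA^{2-q}\sigma_i^2 . \tag{A.14}
$$

In particular $\tilde\sigma_i\ge\sigma_i/2$. The winsorized data thus satisfy (2.2) with $B=C_2A$, and $\tilde n\ge C_0B^2L$ for large $C_4$. Moreover, $\delta\asymp\delta_q$.

By (A.11) and (A.14), outside an event of probability $\varepsilon$,

$$
\max_{i:\mu_i=0}|\tilde T_i-\tilde T_i^0|\le C\sqrt nA^{1-q}=C\delta_q\le C_3d .
$$

Theorem 2.2(i) at level $\gamma-2\varepsilon$, together with the two exceptional events, proves (i).

For (ii), couple $G$ and $\tilde G$ using the joint covariance of the standardized original and winsorized columns. By (A.14), $\operatorname{var}(G_i-\tilde G_i)\le CA^{2-q}$. So with probability at least $1-\varepsilon$,

$$
\|G-\tilde G\|_\infty\le C\sqrt L\,A^{1-q/2}\le Cd .
$$

If $p_G(t^\circ)\le\gamma$, this and (A.1) give $p_{\tilde G}(t^\circ+C\varepsilon+Cd)\le\gamma-2\varepsilon$. Now apply Theorem 2.2(iii), and deduce (2.5) as before.

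The growth condition in (iii) is $\delta_q\log m\to0$, so Theorem 2.3(iii) applies conditionally on the pilot sample. The additional shifts are $O(d)=o(h)$ and are negligible by (A.13). ∎

### A.6. Proof of Theorem 2.5

(i) Put $z_0=\bar\Phi^{-1}(\gamma/2)$. Since $z_1\ge z_0>0$, (2.5) gives $\hat t_1\le(1+o(1))z_1$ with probability tending to one, uniformly over $\mathcal P_q$.

The pilot sample has size $o(n)$. By (A.11), (A.14) and the Berry–Esseen theorem, the $i$th test statistic equals $(1+o_P(1))(\theta_i+Z_i)$, where $Z_i$ is asymptotically standard normal. This is uniform in $i$ and over $\mathcal P_q$, and efficiency follows.

(ii) Pass to a subsequence on which $\delta_q\to\delta_*\in(0,\infty]$. Then $m\to\infty$. We may assume that $\log m\le n$. Otherwise, use only $\lfloor e^n\rfloor$ rows in the construction and set the others equal to the common noise $Z_j$ below.

*Step 1: the models.* Fix $K\ge e$, and put

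$$
\nu=\frac{\log m}{20\log K},\qquad D=(\kappa-1)(n/\log m)^{1/q}.
$$

Let $Z_j$ be fair signs and let $N_{ij}$ be Bernoulli$(\nu_i/n)$, all independent, where $\nu_i\in\{0,\nu/K,\nu\}$. Set

$$
X_{ij}=Z_j+D(\nu/n-N_{ij}).
$$

Then $\sigma_i\ge1$ and $\|\epsilon_{ij}\|_q\le1+D(\nu/n)^{1/q}\le\kappa$, so the model belongs to $\mathcal P_q$. Row $i$ is null exactly when $\nu_i=\nu$.

Under the prior $\Pi_1$, the $\nu_i$ are independent and equal to $0$ or $\nu/K$ with equal probability. Under $\Pi_0$, each of these values is independently replaced by $\nu$ with probability $\rho=e^{2\nu}/m$. We allow the procedure to observe all $Z_j$ and $N_{ij}$.

*Step 2: the priors cannot be distinguished.* The row totals $\sum_jN_{ij}$ are sufficient for this comparison. Let $Q_1$ be their common law under $\Pi_1$. Under $\Pi_0$ their law is $(1-\rho)Q_1+\rho\operatorname{Bin}(n,\nu/n)$.

Let $Q'$ be this binomial law conditioned on $[0,5\nu]$. By Chernoff's bound, the discarded mass is at most $e^{-4\nu}$. Substituting $Q'$ therefore changes the joint law by at most $m\rho e^{-4\nu}\to0$ in total variation.

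For large $n$, $dQ'/dQ_1\le4K^{5\nu}$. Hence

$$
m\,\chi^2\big((1-\rho)Q_1+\rho Q'\,\big\|\,Q_1\big)\le4e^{4\nu}K^{5\nu}/m\le4m^{-11/20}\to0 .
$$

The total variation distance between the two laws of the data thus tends to zero.

*Step 3: the power of a valid procedure.* Call a row *clean* if it has no jump. Under either prior, the number $m_c$ of clean rows is at least $m/3$ with probability tending to one. Let $\varphi$ be the fraction of clean rows that are rejected.

Under $\Pi_0$, condition on the data and on any randomization used by the procedure. The clean rows are then null independently, each with probability

$$
\pi\ge\rho(1-\nu/n)^n\ge e^{\nu/2}/m .
$$

The conditional probability of a false rejection is at least

$$
1-(1-\pi)^{\varphi m_c}\ge\varphi\{1-(1-\pi)^{m_c}\}.
$$

FWER control gives $E\varphi\le\gamma+o(1)$ under $\Pi_0$, and by Step 2 also under $\Pi_1$.

Under $\Pi_1$, the values $\nu_i$ of the clean rows are exchangeable given the data. The expected rejected fraction of the rows with $\nu_i=0$ is therefore $E\varphi+o(1)$. Consequently, in some model in the support of $\Pi_1$, some row with $\nu_i=0$ is rejected with probability at most $\gamma+o(1)$.

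*Step 4: the normal-theory power.* For such a row,

$$
\theta_i=\theta:=\frac{D\nu}{\sqrt n}=\frac{(\kappa-1)\delta_q}{20\log K}.
$$

In these models $G_i=(g+\omega_ig_i)/\sqrt{1+\omega_i^2}$, where $g$ and the $g_i$ are independent standard normal variables and $\omega_i^2\le D^2\nu/(Kn)$. Since $\max_i|g_i|\le2\sqrt{\log m}$ with probability tending to one,

$$
z_1\le z_0+9\theta\sqrt{(\log K)/K}+o(1). \tag{A.15}
$$

If $\delta_*=\infty$, choose $K$ so that $9\sqrt{(\log K)/K}\le1/4$. Then $P(|g+\theta|>2z_1)\to1$.

If $\delta_*<\infty$, the limit $\theta_K$ of $\theta$ has order $1/\log K$. For large $K$, $P(|g+\theta_K|>z_0)\ge\gamma+c_0\theta_K^2$, where $c_0>0$ depends only on $\gamma$. The middle term in (A.15) reduces this probability by $O(\theta_K\sqrt{(\log K)/K})=o(\theta_K^2)$. Fix $K$ large and then $c>0$ small. We obtain

$$
\liminf P\big(|g+\theta|>(1+c)z_1\big)>\gamma .
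$$

In both cases, Step 3 contradicts efficiency. ∎

### A.7. Proof of Theorem 3.1

Put $D_i^2=\sigma_{1i}^2/n_1+\sigma_{2i}^2/n_2$. Consider the $n_1+n_2$ independent vectors with coordinates $(-1)^{l-1}\epsilon^{(l)}_{ij}/(n_lD_i)$. They are bounded by $B/\sqrt n$. Their coordinate variances are at most $1/n_l$ in sample $l$, so $\sum_jv_j\le2$ and Lemma A.4 applies.

Applying (A.11) to each sample gives $\hat D_i/D_i=1+O(B\sqrt{L/n})$. It follows that $\|T^0-W\|_\infty+\|T^*-W^*\|_\infty\le Cd$, and Theorem 2.1 follows as before.

The conditional normal component of $T_i^*$ again has variance at least $1/4$. The proofs of Theorems 2.2 and 2.3 are therefore unchanged. ∎
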